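# A short proof of the limit theorems for a multi-component chirp model with equal chirp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla, Kundu, Mitra and Grover stated strong consistency and asymptotic normality for three estimators of a real multi-component chirp signal with a common chirp rate: the least squares estimator (LSE), a sequential combined estimator and a sequential plugin estimator. We give one short, self-contained proof for all three. It uses no number-theoretic conjecture and no matrix inversion. The theorems are false as literally stated, and we prove them with two corrections. A null set of resonant parameter values is excluded, and the sequential estimators are centred at the values they take on noise-free data. Counterexamples show that neither correction can be omitted. The noise assumption, the rates and the asymptotic variances are those originally stated.

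**Keywords:** Chirp signals, least squares, sequential estimation, van der Corput's lemma, Legendre polynomials, asymptotic bias.

## I. Introduction

We study the model

$$y(n)=\sum_{k=1}^p\Big(A_k^0\cos(\alpha_k^0n+\beta^0n^2)+B_k^0\sin(\alpha_k^0n+\beta^0n^2)\Big)+X(n),\qquad n=1,\dots,N. \tag{1}$$

Here $p$ is known, $X$ is stationary noise, and the parameter is $\theta^0=(A_1^0,B_1^0,\dots,A_p^0,B_p^0,\alpha_1^0,\dots,\alpha_p^0,\beta^0)$. Components that share a chirp rate arise in radar imaging and multipath propagation; see [1] and its references.

For distinct chirp rates, the LSE was analysed by Kundu and Nandi [2], and sequential least squares by Lahiri, Kundu and Mitra [3]. Model (1) was treated by Shukla, Kundu, Mitra and Grover [1], whose argument is the only one we know. It takes the three estimators in turn. For consistency it refers to proofs in [2], [3] and [4], and to a separate rate result from [3]. For normality it uses the inverse of a matrix of order $3p+1$ and fifteen variance and covariance formulas. It also discards the interference between components as $o(\sqrt N)$, on the strength of conjectures quoted from [3].

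This paper has two aims:

- to prove the limit theorems for all three estimators by a single argument;
- to show why the statements in [1] must be corrected.

The proof has two steps. First, the mean of a slightly perturbed chirp factors into an arithmetic part and a part depending only on the perturbation. One compactness argument then gives consistency together with the rates $o(N^{-1})$ and $o(N^{-2})$. Second, we expand each phase error in Legendre polynomials. The Jacobian of the normal equations becomes $-I$ in the limit, and the three estimators differ only by a fixed projection. We compare each estimator with its noise-free version, so the interference cancels and need not be estimated.

Several ingredients are borrowed. Lemma 1 is a form of van der Corput's lemma [5], which Perera [6] applied to quadratic sums. The noise bound in Lemma 2(c) is known [2], and proving it by repeated differencing is standard in ergodic theory [7]. Limiting inner products were used by Jennrich [8], and Hannan [9] derived the rate for a sinusoid from near-maximal correlation. Legendre polynomials are used for polynomial phases in [10]. Centring at the best noise-free fit is familiar from misspecified regression [11]. The results used without proof are the ergodic theorem, the Riemann–Lebesgue lemma, Lyapunov's central limit theorem and, for Theorem 3 only, Dirichlet's approximation theorem.

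Section II gives the assumptions, estimators and theorems. Section III gives counterexamples, and Section IV concludes. The proofs are in the appendices.

## II. Estimation Methodology

For $\xi=(\alpha,\beta)\in\mathbb R^2$ put

$$e_\xi(n)=e^{i(\alpha n+\beta n^2)},\qquad \langle u,v\rangle=\frac1N\sum_{n=1}^Nu(n)\overline{v(n)},\qquad \|u\|^2=\langle u,u\rangle .$$

A *chirp sum* is a finite linear combination of the $e_\xi$ that does not depend on $N$. Inner products of chirp sums converge as $N\to\infty$ (Lemma 2), and the subscript "lim" denotes the limit.

A $q$-component parameter is a point $\theta$ of $\mathcal P_q=\mathbb R^{2q}\times[0,2\pi]^q\times[0,\pi/2]$. Its signal is

$$f_\theta=\sum_{k=1}^q\operatorname{Re}(C_ke_{\xi_k}),\qquad C_k=A_k-iB_k,\quad \xi_k=(\alpha_k,\beta).$$

Let $\Theta_q\subset\mathcal P_q$ be the set where all $A_k,B_k\in[-M,M]$. For the true parameter write

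$$\theta_k^0=(A_k^0,B_k^0,\alpha_k^0,\beta^0),\quad \mu_k=f_{\theta_k^0},\quad r_k=\mu_k+\dots+\mu_p,\quad \mu=r_1,\quad \rho_k=|C_k^0|,\quad R=\sum_k\rho_k^2 .$$

### A. Assumptions

**Assumption 1.** $X(n)=\sum_{j\in\mathbb Z}a(j)\epsilon(n-j)$, where $\sum|a(j)|<\infty$ and the $\epsilon(n)$ are i.i.d. with mean $0$, variance $\sigma^2$ and finite fourth moment.

**Assumption 2.** $|A_k^0|,|B_k^0|<M$, the $\alpha_k^0$ are distinct points of $(0,2\pi)$, and $\beta^0\in(0,\pi/2)$.

**Assumption 3.** $\rho_1>\dots>\rho_p>0$.

These are the assumptions of [1], with two conventions made explicit. The frequencies are distinct, and the true amplitudes are interior to the box over which one minimises (compare [1, Lemma 1]). We write $\gamma(h)=\mathrm E\,X(n+h)X(n)$ and $c=\sum a(j)^2$, so that $\gamma(0)=c\sigma^2$ and $\sum|\gamma(h)|<\infty$.

Section III shows that Assumptions 1–3 do not suffice. We add the following.

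**Assumption 4.**

(a) (For the LSE.) Up to the order of the components, $\theta^0$ is the only $\theta\in\mathcal P_p$ with $f_\theta=\mu$.

(b) (For the sequential estimators.) For each $k$, $\theta_k^0$ is the only minimiser of $\|r_k-f_\theta\|_{\lim}$ over $\mathcal P_1$.

**Assumption 5.** For all $j,k$:

(a) $\xi_j^0+\xi_k^0\notin\pi\mathbb Q^2$;

(b) $\gamma(h)=0$ for every $h\ne0$ such that $\alpha_j^0-\alpha_k^0+2h\beta^0\in2\pi\mathbb Z$.

Assumption 4 says that the method returns the true parameter on an infinitely long record without noise. Assumption 5 is used only for the limit law. Both hold outside a countable union of hyperplanes.

**Proposition 1.** *Under Assumptions 1–3, Assumptions 4 and 5 hold whenever*

$$\beta^0\notin\pi\mathbb Q\quad\text{and}\quad \alpha_j^0-\alpha_k^0\notin\pi\mathbb Q+2\beta^0\mathbb Z\ \text{ for all } j\neq k. \tag{2}$$

*Proof.* See Appendix A. ∎

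The parameter values simulated in [1] satisfy (2).

### B. LSEs

The LSE $\hat\theta$ minimises $\|y-f_\theta\|$ over $\Theta_p$. Its components are listed in order of non-increasing $|C_k|$. Here and below, any measurable choice of minimiser is allowed.

### C. Sequential Combined Estimators

At step $k=1,\dots,p$, subtract from $y$ the $k-1$ components already fitted, and fit one component to the remainder by least squares over $\Theta_1$. This gives $(\breve A_k,\breve B_k,\breve\alpha_k,\breve\beta_k)$. The estimator $\breve\theta$ consists of these amplitudes and frequencies, together with

$$\breve\beta=\sum_k|\breve C_k|^2\breve\beta_k\Big/\sum_k|\breve C_k|^2 .$$

### D. Sequential Plugin Estimators

The estimator $\tilde\theta$ is computed by the same steps, except that the chirp rate found at step 1 is held fixed afterwards.

### E. Main Theorems

Let $\theta_N$ be any of $\hat\theta,\breve\theta,\tilde\theta$.

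**Theorem 1.** *Under Assumptions 1–4, $\theta_N\to\theta^0$ almost surely. More precisely, the $k$th fitted component $(C_k,\alpha_k,\beta_k)$ satisfies, almost surely,*

$$C_k\to C_k^0,\qquad N(\alpha_k-\alpha_k^0)\to0,\qquad N^2(\beta_k-\beta^0)\to0. \tag{3}$$

*Proof.* See Appendix A. ∎

To describe the limit laws, take $z=(z_{k\nu})\in\mathbb R^{4p}$, with $1\le k\le p$ and $0\le\nu\le3$. Define $W_k$ by the following table, in which $\tau_k$ is the sum of the squared coefficients of $W_k$.

| | LSE | Combined | Plugin |
|---|---|---|---|
| $W_k$ | $\sum_j\rho_jz_{j2}/R$ | $z_{k2}/\rho_k$ | $z_{12}/\rho_1$ |
| $\tau_k$ | $1/R$ | $1/\rho_k^2$ | $1/\rho_1^2$ |

Put $\Phi_k=(z_{k0}-\sqrt3z_{k1})/\rho_k+\sqrt5\,W_k$, and define the linear map $\Lambda:\mathbb R^{4p}\to\mathbb R^{3p+1}$ by

$$\begin{aligned}
(\Lambda z)_{A_k}&=A_k^0z_{k3}/\rho_k+B_k^0\Phi_k, &\quad (\Lambda z)_{\alpha_k}&=2\sqrt3\,z_{k1}/\rho_k-6\sqrt5\,W_k,\\
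(\Lambda z)_{B_k}&=B_k^0z_{k3}/\rho_k-A_k^0\Phi_k, & (\Lambda z)_\beta&=6\sqrt5\,\textstyle\sum_k\rho_k^2W_k/R .
\end{aligned} \tag{4}$$

Let $D^{-1}$ be the diagonal matrix with entries $N^{1/2}$ for amplitudes, $N^{3/2}$ for frequencies and $N^{5/2}$ for the chirp rate. Let $\theta_N^*$ be the non-random value of the estimator when $y$ is replaced by $\mu$. **For the LSE, and whenever $p=1$, this is $\theta_N^*=\theta^0$.**

**Theorem 2.** *Under Assumptions 1–5,*

$$D^{-1}(\theta_N-\theta_N^*)\xrightarrow{d}\mathcal N_{3p+1}\big(0,\,2c\sigma^2\Lambda\Lambda^\top\big),$$

*and $\Lambda\Lambda^\top$ is positive definite. For the sequential estimators with $p\ge2$, we have $D^{-1}(\theta_N^*-\theta^0)=O(\Delta_N)$, where*

$$\Delta_N=N^{-1/2}\max_{j<k}\max_{m\le N}\Big|\sum_{n=1}^me_{\xi_j^0+\xi_k^0}(n)\Big| .$$

*Proof.* See Appendix B. ∎

**Remark.** By (4), the diagonal entries of $\Lambda\Lambda^\top$ for $A_k$, $B_k$ and $\alpha_k$ are

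$$\frac{(A_k^0)^2+4(B_k^0)^2}{\rho_k^2}+5(B_k^0)^2\tau_k,\qquad \frac{4(A_k^0)^2+(B_k^0)^2}{\rho_k^2}+5(A_k^0)^2\tau_k,\qquad \frac{12}{\rho_k^2}+180\tau_k .$$

The entry for $\beta$ is $180/R$ for the LSE and the combined estimator, and $180/\rho_1^2$ for the plugin estimator. These agree with [1, (11)–(17)].

The conjectures used in [1] serve to assert that $\Delta_N\to0$. Whenever this holds, Theorem 2 gives the conclusion of [1], centred at $\theta^0$, for the sequential estimators too. In general that conclusion is false.

**Theorem 3.** *Let $p=2$ and let Assumptions 1–5 hold. For either sequential estimator, $D^{-1}(\theta_N-\theta^0)$ converges to a centred normal law if and only if $\beta^0\in\pi\mathbb Q$. In particular, it never does so under (2).*

*Proof.* See Appendix C. ∎

The simulations in [1] use the complex analogue of (1), in which the sums defining $\Delta_N$ do not arise.

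## III. Counterexamples

The following examples satisfy Assumptions 1–3. Let $\omega=e^{2\pi i/3}$, $\xi=(1,\frac12)$ and $\xi'=\xi+(\frac\pi3,\frac\pi3)$. Then $\zeta=e_{\xi'-\xi}$ has period 3, with values $1,\omega,1$ at $n=0,1,2$.

### A. No estimator is consistent without Assumption 4(a)

For a complex sequence $P$ of period 3 we have $\operatorname{Re}(e_\xi P)=\operatorname{Re}(e_{\xi'}\bar\zeta P)$. Expand $P$ and $\bar\zeta P$ in the basis $1,\omega^n,\omega^{2n}$. This gives two three-component parameters with the same signal and different chirp rates. Their frequencies and chirp rates are admissible, because $1+5\pi/3<2\pi$ and $\frac12+\frac\pi3<\frac\pi2$.

For almost every $P$, the coefficients of each expansion have distinct non-zero moduli. After ordering the components and taking $M$ large, both parameters satisfy Assumptions 2 and 3. No estimator is consistent at both.

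### B. The sequential estimators can fail with two components

Let $\mu=\operatorname{Re}(e_\xi P)$ with $P(n)=1+0.9\,\omega^n$, and let $M=2$. Then $2\langle\mu,e_{\xi'}\rangle_{\lim}=1.9(2+\bar\omega)/3$, which has modulus $1.9/\sqrt3$. A single component placed at $\xi'$ therefore lowers the limiting mean square by $1.9^2/6>0.6$. By Lemma 2(c), the first fitted component $f$ almost surely has $\|y\|^2-\|y-f\|^2>0.6$ for large $N$.

Suppose its amplitude tended to $C_1^0=1$. The normal equations would then give $\|f\|^2=\langle y,f\rangle>0.6$. Take a subsequence along which its frequency and chirp rate converge, and apply Lemma 2. If the limiting rate is outside $\pi\mathbb Q$, then $\|f\|^2\to\frac12$. If it is in $\pi\mathbb Q$, then $\langle y,f\rangle\to0$. Both cases are contradictory, so neither sequential estimator is consistent.

### C. An echo changes the variance

Let $\mu(n)=\operatorname{Re}\big(\rho_1e_\xi(n)+\rho_2e_\xi(n+1)\big)$ and $X(n)=\epsilon(n)+\epsilon(n-1)$. Assumption 5(a) holds, and so does Assumption 4, by the proof of Proposition 1. Assumption 5(b) fails.

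Appendix B applies with one change. The terms $h=\pm1$ of (8) now survive, and give the coordinates $(1,\nu)$ and $(2,\nu)$ of $Z_N$ the limiting correlation $\gamma(1)/\gamma(0)=\frac12$. The asymptotic variance of $N^{5/2}(\hat\beta-\beta^0)$ is therefore $(360c\sigma^2/R)(1+\rho_1\rho_2/R)$, which differs from $360c\sigma^2/R$.

## IV. Conclusion

One compactness lemma and one linearisation give the asymptotic theory of all three estimators. Outside a null set of parameters, the consistency theorem of [1] holds for all three, and its normality theorem holds for the LSE. The sequential estimators have the Gaussian fluctuations stated in [1], but around a deterministic centre that cannot in general be replaced by $\theta^0$.

## Appendix A

### A. Quadratic exponential sums

In a lagged product $\langle u(\cdot+h),u\rangle$, the sequence $u$ is taken to be zero outside $\{1,\dots,N\}$.

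**Lemma 1.** *Let $N\to\infty$ along any sequence, and let $\|u_N\|$ be bounded. Put $\kappa(h)=\limsup_N|\langle u_N(\cdot+h),u_N\rangle|$. If $\kappa(h)\to0$ as $h\to\infty$, then $\langle u_N,1\rangle\to0$.*

*Proof.* We have $H\sum_nu_N(n)=\sum_{n=1-H}^{N-1}\sum_{h=1}^Hu_N(n+h)$. Apply Cauchy–Schwarz to the outer sum and expand the square. This gives $\limsup_N|\langle u_N,1\rangle|^2\le\frac2H\sum_{h=0}^{H-1}\kappa(h)$. Now let $H\to\infty$. ∎

**Lemma 2.** *Put $m_N(\xi)=\langle e_\xi,1\rangle$, and let $\delta_N=(s_N,t_N)\to0$.*

*(a) The limit $G(\xi)=\lim m_N(\xi)$ exists and vanishes unless $\xi\in\pi\mathbb Q^2$. Moreover, $m_N(\xi+\delta_N)=G(\xi)\,m_N(\delta_N)+o(1)$.*

*(b) If $|m_N(\delta_N)|\to1$, then $Ns_N\to0$ and $N^2t_N\to0$.*

*(c) Almost surely, $\sup_\xi|\langle X,e_\xi\rangle|\to0$.*

*Parts (a) and (b) also hold along subsequences.*

*Proof.* (a) Let $\xi=(\alpha,\beta)$. The lag-$h$ product of $e_{\xi+\delta_N}$ is a geometric sum, of modulus at most $1/\big(N|\sin(h\beta+ht_N)|\big)$. If $\beta\notin\pi\mathbb Q$, Lemma 1 gives $m_N(\xi+\delta_N)\to0$. Taking $\delta_N=0$ shows that $G(\xi)=0$.

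If $\beta\in\pi\mathbb Q$, then $e_\xi(n+K)=e^{iK\alpha}e_\xi(n)$ for some integer $K\geq1$. So $G(\xi)$ exists, it vanishes unless $e^{iK\alpha}=1$, and $e_\xi-G(\xi)$ has bounded partial sums. Passing to a subsequence, we may assume $N|t_N|\to\ell\in[0,\infty]$.

- If $\ell>0$, both $e_{\xi+\delta_N}$ and $e_{\delta_N}$ have $\kappa(h)\le1/(h\ell)$. Both means therefore tend to $0$.
- If $\ell=0$, the increments of $e_{\delta_N}$ on $[1,N]$ are at most $|s_N|+2N|t_N|\to0$. Summation by parts gives $\langle(e_\xi-G(\xi))e_{\delta_N},1\rangle\to0$.

(b) The case $\ell>0$ is now impossible, so $Nt_N\to0$. Comparing the sum with an integral gives

$$m_N(\delta_N)=\int_0^1e^{i(Ns_Nu+N^2t_Nu^2)}\,du+o(1).$$

Let $U,V$ be independent and uniform on $[0,1]$. The squared modulus of the integral is the characteristic function of $(U-V,\,U^2-V^2)$ at $(Ns_N,N^2t_N)$. This random vector has a density, since the Jacobian of $(U,V)\mapsto(U-V,U^2-V^2)$ vanishes only on the diagonal. Its characteristic function is thus continuous, has modulus less than $1$ off the origin, and vanishes at infinity. Hence $(Ns_N,N^2t_N)\to0$.

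(c) Let $\xi_N$ be arbitrary and let $h,h'\ge1$. Apply the operation $u\mapsto u(\cdot+h)\bar u$ to $\epsilon\,\overline{e_{\xi_N}}$, and then the same operation with lag $h'$. The result is a unimodular constant times

$$\epsilon(n)\,\epsilon(n+h)\,\epsilon(n+h')\,\epsilon(n+h+h').$$

This product has mean zero, because its first factor is independent of the rest. By the ergodic theorem, almost surely its averages tend to $0$ for all $h,h'$, and the mean squares of $\epsilon$ and of each $\epsilon(\cdot+h)\epsilon$ stay bounded. This event does not depend on $\xi_N$. Two applications of Lemma 1 now prove (c) for $\epsilon$.

The same holds for each shift of $\epsilon$, and hence for $X_J=\sum_{|j|\le J}a(j)\epsilon(\cdot-j)$. Finally, $|\langle X-X_J,e_\xi\rangle|^2\le\|X-X_J\|^2\to\sigma^2\sum_{|j|>J}a(j)^2$ almost surely. Let $J\to\infty$. ∎

By linearity, part (a) gives, for chirp sums $u,w$ and any $\delta_N\to0$,

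$$\langle u\,e_{\delta_N},w\rangle=\langle u,w\rangle_{\lim}\,m_N(\delta_N)+o(1). \tag{5}$$

Call a coset of $\pi\mathbb Q^2$ in $\mathbb R^2$ a *class*. The terms of a chirp sum that belong to one class add up to a single $e_\xi$ times a periodic sequence. Different classes are orthogonal in the limit. Hence $\|u\|_{\lim}=0$ only if the part of $u$ in each class vanishes identically. In particular, Assumption 4(a) makes $\theta^0$ the only minimiser of $\|\mu-f_\theta\|_{\lim}$, up to order.

### B. Proof of Proposition 1

Assumption 5 is immediate from (2). For Assumption 4 we use only that the $2p$ points $\pm\xi_k^0$ lie in different classes.

If $f_\theta=\mu$, the $2p$ points $\pm\xi_j$ must occupy these classes, one each. So each $C_k^0e_{\xi_k^0}$ equals some $C_je_{\xi_j}$ or its conjugate. Second differences of the phases give $\pm\beta-\beta^0\in\pi\mathbb Z$, which forces the plus sign and $\beta=\beta^0$. First differences give $\alpha_j=\alpha_k^0$, and then $C_j=C_k^0$. This proves 4(a). It also shows that each $\mu_k$ has only one representation in $\mathcal P_1$.

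A single component $f$ is orthogonal in the limit to all of $\mu_k,\dots,\mu_p$ except at most one, say $\mu_j$. Therefore

$$\|r_k-f\|_{\lim}^2=\|r_k\|_{\lim}^2-\tfrac12\rho_j^2+\|\mu_j-f\|_{\lim}^2 .$$

By Assumption 3, this is least exactly when $j=k$ and $f=\mu_k$. ∎

### C. Strong Consistency of the Three Estimators

**Lemma 3.** *Let $(q,r,\vartheta)$ be $(p,\mu,\theta^0)$ or $(1,r_k,\theta_k^0)$. Let $f_N$ be the signal of a point of $\Theta_q$, with components listed by non-increasing amplitude. If*

$$\|r-f_N\|^2\le\|r-f_\vartheta\|^2+o(1),$$

*then its components converge to those of $\vartheta$ in the sense of (3).*

*Proof.* It suffices to find, within any subsequence, a further subsequence along which (3) holds. By compactness we may assume that the $j$th component of $f_N$ is $\operatorname{Re}(C_{jN}\,e_{\xi_j+\delta_{jN}})$, where $C_{jN}\to C_j$, $\delta_{jN}\to0$ and $m_N(\delta_{jN})\to\lambda_j$. Put

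$$g=\sum_j\operatorname{Re}(\lambda_jC_je_{\xi_j}),$$

which is the signal of a point of $\mathcal P_q$. By (5), $\langle f_N-g,w\rangle\to0$ for every chirp sum $w$. Taking $w=r-g$ gives

$$\|r-g\|_{\lim}^2+\|f_N-g\|^2=\|r-f_N\|^2+o(1)\le\|r-f_\vartheta\|_{\lim}^2+o(1).$$

By Assumption 4, $\vartheta$ is the only minimiser of the limiting distance. Hence $\|f_N-g\|\to0$, and the pairs $(\lambda_jC_j,\xi_j)$ are the components of $\vartheta$ in some order. In particular $C_j\ne0$.

The $2q$ sequences $e_{\pm\xi_j}$ are linearly independent, for otherwise the amplitudes of $\vartheta$ would not be unique. Fix $j$, and choose a chirp sum $w$ that has $\langle e_{\xi_j},w\rangle_{\lim}=1$ and is orthogonal in the limit to the other $2q-1$. By (5),

$$0=\lim 2\langle f_N-g,\;w\,e_{\delta_{jN}}\rangle=C_j-|\lambda_j|^2C_j .$$

Thus $|\lambda_j|=1$, and Lemma 2(b) gives the rates in (3). Those rates imply $\lambda_j=1$, so the amplitudes converge to those of $\vartheta$. Assumption 3 fixes the order. ∎

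*Proof of Theorem 1.* Work on the event of Lemma 2(c). If $\|\eta_N\|\to0$, then $\langle X+\eta_N,f_\theta\rangle\to0$ uniformly on $\Theta_q$. Consequently, any $f_N$ that fits the data $r+X+\eta_N$ at least as well as a competitor $f_N'$ satisfies

$$\|r-f_N\|^2\le\|r-f_N'\|^2+o(1).$$

Lemma 3 therefore applies whenever some competitor has $\|f_N'-f_\vartheta\|\to0$.

For the LSE, take $\eta_N=0$ and $f_N'=\mu$.

For the sequential estimators, use induction on $k$. By (3) for the earlier steps, the data at step $k$ are $r_k+X+\eta_N$ with $\|\eta_N\|\to0$. If the chirp rate is free, take $f_N'=\mu_k$. If it is fixed at $\tilde\beta$, take $\mu_k$ with $\beta^0$ replaced by $\tilde\beta$. This changes $\mu_k$ by at most $\rho_kN^2|\tilde\beta-\beta^0|\to0$.

This proves (3). Finally, $\breve\beta$ is a convex combination of the $\breve\beta_k$, so it converges as well. ∎

## Appendix B

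### A. Local coordinates

Write $\mu_k=\rho_k\cos\phi_k$, where $\phi_k(n)=\arg C_k^0+\alpha_k^0n+\beta^0n^2$. The polynomials

$$L_0=1,\qquad L_1=\sqrt3\,(2t-1),\qquad L_2=\sqrt5\,(6t^2-6t+1)$$

are orthonormal on $[0,1]$. Parametrise the $k$th component near $\mu_k$ by $x_k\in\mathbb R^4$:

$$F_k(x_k)(n)=(\rho_k+x_{k3})\cos\Big(\phi_k(n)+\rho_k^{-1}\sum_{\nu=0}^2x_{k\nu}L_\nu(n/N)\Big).$$

Comparing coefficients gives

$$\begin{gathered}
C_k=C_k^0\,(1+x_{k3}/\rho_k)\,e^{i(x_{k0}-\sqrt3x_{k1}+\sqrt5x_{k2})/\rho_k},\\
N(\alpha_k-\alpha_k^0)=\frac{2\sqrt3\,x_{k1}-6\sqrt5\,x_{k2}}{\rho_k},\qquad N^2(\beta_k-\beta^0)=\frac{6\sqrt5\,x_{k2}}{\rho_k}.
\end{gathered} \tag{6}$$

For $|x_k|\le1$, the derivatives of $F_k$ up to order three are bounded uniformly in $N$ and $n\le N$. The gradient $v_k=\nabla F_k(0)$ has entries

$$v_{k\nu}(n)=-L_\nu(n/N)\sin\phi_k(n)\quad(\nu\le2),\qquad v_{k3}(n)=\cos\phi_k(n).$$

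### B. Orthogonality and the central limit theorem

Let $P$ be a polynomial, and suppose that $h=0$ or $\gamma(h)\ne0$. Then

$$\frac1N\sum_{n=1}^NP(n/N)\,e^{i(\phi_j(n+h)\pm\phi_k(n))}\to0 \tag{7}$$

unless the sign is minus, $j=k$ and $h=0$. In that case the limit is $\int_0^1P$.

By summation by parts, it suffices to check (7) for $P=1$. For the plus sign it follows from Lemma 2(a), because Assumption 5(a) gives $\xi_j^0+\xi_k^0+(2h\beta^0,0)\notin\pi\mathbb Q^2$. For the minus sign the sum is geometric, and its ratio differs from $1$ by Assumptions 2 and 5(b).

In particular, the $4p$ sequences $\sqrt2\,v_{k\nu}$ are asymptotically orthonormal. For a non-random real sequence $u$ we also have

$$\operatorname{Var}\big(\sqrt N\langle X,u\rangle\big)=\sum_h\gamma(h)\langle u(\cdot+h),u\rangle\le\|u\|^2\sum_h|\gamma(h)|. \tag{8}$$

**Lemma 4.** *The vector $Z_N=\big(2\sqrt N\langle X,v_{k\nu}\rangle\big)_{k,\nu}$ converges in law to $\mathcal N_{4p}(0,2c\sigma^2I)$.*

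*Proof.* Fix $z\in\mathbb R^{4p}$ and let $u=2\sum z_{k\nu}v_{k\nu}$. By (7), each term of (8) with $h\ne0$ tends to $0$; shifting the polynomial weights and the endpoints costs only $O(1/N)$. By dominated convergence, $\operatorname{Var}(z^\top Z_N)\to2\gamma(0)|z|^2$.

Moreover, $z^\top Z_N=\sum_mw_m\epsilon(m)$, where $w_m=N^{-1/2}\sum_{n=1}^Na(n-m)u(n)=O(N^{-1/2})$ uniformly in $m$. Hence $\sum w_m^4\le\max w_m^2\sum w_m^2\to0$. Lyapunov's theorem applies after a tail of negligible variance is discarded. ∎

### C. Asymptotic Normality of the Three Estimators

*Proof of Theorem 2.* Let $x$ and $x^*$ be the local coordinates of the components fitted to $y$ and to $\mu$. Theorem 1, applied with and without noise, gives $x\to0$ almost surely and $x^*\to0$.

*Step 1: the normal equations.* Define $S=(S_1,\dots,S_p)$ by

$$S_k(x;y)=2\Big\langle y-\sum_{j\le m}F_j(x_j),\ \nabla F_k(x_k)\Big\rangle\in\mathbb R^4,$$

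where $m=p$ for the LSE and $m=k$ for the sequential estimators. For large $N$ the minimisers are interior, so $S_{k\nu}=0$ for $\nu\ne2$. By (6), the conditions on the chirp rates are as follows.

- LSE: $x_{k2}/\rho_k$ does not depend on $k$, and $\sum_k\rho_kS_{k2}=0$.
- Combined: $S_{k2}=0$ for every $k$.
- Plugin: $x_{k2}/\rho_k$ does not depend on $k$, and $S_{12}=0$.

Let $\Pi$ be the linear map that replaces each $z_{k2}$ by $\rho_kW_k$ and keeps the other coordinates of $z$. In all three cases the conditions read

$$\Pi x=x,\quad \Pi S(x;y)=0,\qquad\text{and likewise}\qquad \Pi x^*=x^*,\quad \Pi S(x^*;\mu)=0. \tag{9}$$

*Step 2: linearisation.* The $(k,j)$ block of the Jacobian of $S(\cdot\,;y)$ at $0$ is

$$-2\cdot\mathbf 1_{j\le m}\,\big(\langle v_{k\nu},v_{j\nu'}\rangle\big)_{\nu,\nu'}+2\cdot\mathbf 1_{j=k}\Big\langle X+\sum_{l>m}\mu_l,\ \nabla^2F_k(0)\Big\rangle .$$

The entries of $\nabla^2F_k(0)$ are polynomials in $n/N$ times $\cos\phi_k$ or $\sin\phi_k$, and $l>m$ implies $l\ne k$. So by (7) and (8) the Jacobian tends to $-I$ in probability. The second derivatives of $S$ near $0$ are $O(1+\|X\|)=O_P(1)$. Therefore

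$$S(x;y)-S(x^*;y)=-(x-x^*)+o_P(|x-x^*|). \tag{10}$$

Next, $S_k(x^*;y)-S_k(x^*;\mu)=2\langle X,\nabla F_k(x_k^*)\rangle$. The difference $\nabla F_k(x_k^*)-v_k$ is non-random and tends to $0$ uniformly. Hence (8) gives

$$\sqrt N\big(S(x^*;y)-S(x^*;\mu)\big)=Z_N+o_P(1).$$

Add $\sqrt N$ times (10) to this, apply $\Pi$, and use (9). With $d=\sqrt N(x-x^*)$, we obtain $0=\Pi Z_N-d+o_P(1+|d|)$. Since $Z_N=O_P(1)$,

$$d=\Pi Z_N+o_P(1).$$

*Step 3: the original parameters.* For all three estimators, the reported chirp rate is $\sum|C_k|^2\beta_k/\sum|C_k|^2$. By (6), it follows that $N^{-1/2}D^{-1}(\theta_N-\theta^0)=\Psi(x)$, where $\Psi$ is smooth near $0$, vanishes at $0$ and does not depend on $N$. Differentiating (6) shows that $\Psi'(0)\Pi$ is the map $\Lambda$ of (4). Thus

$$D^{-1}(\theta_N-\theta_N^*)=\sqrt N\big(\Psi(x)-\Psi(x^*)\big)=\Lambda Z_N+o_P(1),$$

and Lemma 4 gives the limit law.

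The map $\Lambda$ is onto. Indeed, choose $z_{12}$ to match the $\beta$ coordinate, then $z_{k1}$ to match $\alpha_k$, and then $z_{k0},z_{k3}$ to match $A_k,B_k$. So $\Lambda\Lambda^\top$ is positive definite.

*Step 4: the centre.* Let $b=S(0;\mu)$. Without noise, the argument for (10) gives $S(x^*;\mu)=b-x^*+o(|x^*|)$. Applying $\Pi$ yields $x^*=\Pi b+o(|b|)$, and so

$$D^{-1}(\theta_N^*-\theta^0)=\sqrt N\big(\Lambda b+o(|b|)\big). \tag{11}$$

For the sequential estimators, $b_k=2\sum_{l>k}\langle\mu_l,v_k\rangle$. The sequences $e^{i(\phi_l-\phi_k)}$ have bounded partial sums, and $\Delta_N\ge N^{-1/2}$. Summation by parts therefore gives $\sqrt N|b|=O(\Delta_N)$. ∎

## Appendix C

*Proof of Theorem 3.* Put $\xi=\xi_1^0+\xi_2^0$ and $T_m=\sum_{n=1}^me_\xi(n)$. If $\beta^0\in\pi\mathbb Q$, then $T_m$ is bounded, by Assumption 5(a) and the proof of Lemma 2(a). So $\Delta_N\to0$, and Theorem 2 gives the convergence.

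Now let $\beta^0\notin\pi\mathbb Q$, and suppose that $D^{-1}(\theta_N-\theta^0)$ has a centred normal limit. By Theorem 2, so does $D^{-1}(\theta_N-\theta_N^*)$. Their difference (11) is non-random, so it must tend to $0$.

Here $b=(b_1,0)$, and $\Lambda$ is injective on vectors of this form. Indeed, by (4), the coordinates $\beta$, $\alpha_1$ and $(A_1,B_1)$ determine $z_{12}$, $z_{11}$ and $(z_{10},z_{13})$ in turn. Hence $\sqrt N\,b\to0$. Since

$$b_{13}-ib_{10}=\frac{\rho_2}N\sum_{n=1}^Ne^{i(\phi_1(n)+\phi_2(n))}+O(1/N),$$

it follows that $T_N=o(\sqrt N)$.

This is impossible. Lower bounds of this kind go back to Hardy and Littlewood [12]; the short argument below uses the power series device of Duffin and Eachus [13].

By Dirichlet's theorem, there are reduced fractions $l/q$, with $q$ arbitrarily large, such that $2\beta^0/\pi=l/q+\eta$ and $|\eta|\le q^{-2}$. Let $H=\lfloor q/10\rfloor$. Expanding $e^{2\pi i\eta nh}$ in its power series gives

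$$|T_{n+H}-T_n|=\Big|\sum_{j\ge0}\frac{(2\pi i\eta n)^j}{j!}\sum_{h=1}^Hh^je_\xi(h)\,e^{2\pi i\,lnh/q}\Big| .$$

Take root mean squares over $1\le n\le q$, and use orthogonality of the characters modulo $q$. The term $j=0$ has root mean square exactly $\sqrt H$. The $j$th term has root mean square at most

$$\frac{(2\pi|\eta|qH)^j}{j!}\sqrt H\le\frac{(\pi/5)^j}{j!}\sqrt H .$$

So some $n\le q$ satisfies $|T_{n+H}-T_n|\ge(2-e^{\pi/5})\sqrt H>0.1\sqrt H$. This contradicts $T_N=o(\sqrt N)$. ∎
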